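# The Sample Complexity of Noisy Cross-Channel Unlabeled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-channel unlabeled sensing, the $M$ values of a multi-channel signal are observed at each time in an unknown order. The known guarantee for a union of $K$-dimensional subspaces is noiseless and uses on the order of $MK$ samples. We determine the number of samples needed under noise, including the leading constant, for a Gaussian dictionary and equal-power channels on disjoint sets of $K$ atoms, known or unknown. For signal-to-noise ratios $1\ll\mathrm{SNR}\ll M^2$, recovery has a sharp threshold at $MH/C$ samples, where $H$ is the description length of one channel and $C$ is an explicit series. Above the threshold, almost all channels are recovered with error below the noise level. Below it, almost none is recovered to any fixed power of the noise level. For fixed $K$, a polynomial-time method comes within a factor $2.62$ of the threshold, and another is optimal when $\mathrm{SNR}\gg M^2$. As a consequence, joint support and signal recovery beats summing the channels by a factor polynomial in the SNR.

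## 1. Introduction

Unlabeled sensing asks for a signal whose linear measurements have lost their order [1]. In the cross-channel version of Koka et al. [2], every measurement keeps its time index but loses its channel index. Koka, Tsakiris, Béjar Haro and Muma [3] proved uniqueness for unions of subspaces and for sparse signals, from a number of noiseless samples proportional to the number of channels times the dimension. Their algorithm finds the support from the sum of the channels. They left open whether estimating supports and signals jointly reduces the sample size when there are many channels. We answer this question by finding the optimal sample size in noise.

For noiseless signals in one common generic subspace, the problem is the injectivity of sorting embeddings [4], and $O(K\log M\log\log M)$ samples suffice [5]. Andoni et al. [6] study the same observations under the name *correspondence retrieval*. They give a lattice method for exact data and a moment method with a polynomial sample bound for noisy data. None of these works identifies a threshold under noise.

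A single shuffled time sample is a *broken sample*. The second-moment formula of Bai and Hsing [7], [8] bounds its information by about $\frac{\pi^2}{6}\mathrm{SNR}$. This is too large by a factor of two at moderate SNR, and by an unbounded factor once $\mathrm{SNR}\gg\log M$. The closest methods are those of Jiao, Wu and Xu [8] and of Gong, Wu and Xu [9], who compare unordered samples through approximately Gaussian linear statistics. We borrow that idea, but use localized cosines, since the approximation for Hermite statistics in [9] stops at logarithmic degree. Splitting a candidate into a right and a wrong part is standard in support recovery [10], and all-or-nothing transitions are known for labeled sparse regression [11].

**Main Contributions:** (i) Theorem 1 gives the sharp sample threshold for $1\ll\mathrm{SNR}\ll M^2$. (ii) Theorem 2 gives polynomial-time recovery for fixed $K$, and the threshold for $\mathrm{SNR}\gg M^2$. (iii) Corollary 1 quantifies the gain of joint recovery over summation.

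**Notation:** Vectors and matrices are bold, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The standard normal law is $\gamma$ and its density is $\phi$. Entropy and mutual information are $\mathrm{Ent}$ and $I$. Limits are taken as $M\to\infty$, and $K,p,\sigma,N$ may depend on $M$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Cross-Channel Unlabeled Sensing: the threshold under noise

Let $\mathbf D\in\mathbb R^{N\times p}$ have independent standard normal entries and rows $\mathbf d_i^\top$. Its columns are called atoms. Let $K\ge2$ and $p\ge MK$, fix $\tau\in[0,1)$, and put
$$\mathcal S=\{\mathbf u\in\mathbb R^K:\ \|\mathbf u\|=1,\ \min_k|u_k|\ge\tau/\sqrt K\}.$$

**Definition 1 (Noisy Shuffled Signal).** A *signal* $\boldsymbol\beta$ consists of vectors $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M\in\mathbb R^p$ supported on disjoint $K$-sets $\mathcal I_1,\dots,\mathcal I_M$, with coefficient vectors in $\mathcal S$. The *data* are $\mathbf D$ and the multisets
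$$\mathcal Y_i=\{\mathbf d_i^\top\boldsymbol\beta_m+\sigma w_{im}\}_{m=1}^M,\qquad i=1,\dots,N,$$
with independent standard normal noise $w_{im}$. Thus $\mathrm{SNR}=\sigma^{-2}$.

This is the shuffling of [2], [3] with uniformly random permutations. Our estimators use only the multisets, so they work for arbitrary permutations.

**Definition 2 (Subspace and Sparse Models).** In the *subspace model* the $\mathcal I_m$ are known, so there are $T=M$ admissible supports. In the *sparse model* they are unknown, $T=\binom pK$, and $\tau>0$. A *random signal* has independent uniform coefficient vectors in $\mathcal S$ and, in the sparse model, uniformly chosen disjoint supports.

These are Gaussian instances of Theorem 1 and Corollary 2 of [3], whose condition reads $N\ge2MK$ here. An estimator outputs at most $M$ vectors. It *recovers channel $m$ to accuracy $r$* if one of them is within $r$ of $\boldsymbol\beta_m$. Define $L=\sqrt{2\log(M\sigma)}$ and
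$$H=(K-1)\log\frac1\sigma+\log\frac TM,\qquad C=\frac1{2\sigma^2}\sum_{k\ge1}\frac{\operatorname{erf}(\sqrt k\,\sigma L/2)}{k^2},\qquad N^*=\frac{MH}{C}.$$

**Theorem 1.** *Suppose $\sigma\to0$ and $M\sigma\to\infty$. In the sparse model, suppose also that $\log K=o(\log M\sigma)$. Fix $\varepsilon\in(0,\frac12)$.*

*(i) If $N\ge(1+\varepsilon)N^*$, some estimator recovers at least $(1-\varepsilon)M$ channels to accuracy $\varepsilon\sigma$, with probability tending to one uniformly over all signals.*

*(ii) If $N\le(1-\varepsilon)N^*$ and the signal is random, every estimator recovers only $o(M)$ channels to accuracy $\sigma^\varepsilon$, in expectation.*

*(iii) In case (ii) of the sparse model with $p\ge(MK)^{1+\varepsilon}$, any $MK$ atoms selected from the data include only $o(MK)$ elements of $\mathcal I=\bigcup_m\mathcal I_m$, in expectation.*

The proof occupies Sections 2.1–2.3. Expanding the logarithm shows that
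$$C=-\frac1{4\pi}\int_{-L}^{L}\int_{\mathbb R}\log\big(1-e^{-\sigma^2(\xi^2+x^2/4)}\big)\,d\xi\,dx. \tag{1}$$
Let $C_1$ be the term $k=1$ of $C$. By concavity of $\operatorname{erf}$,
$$C_1\le C\le\zeta(3/2)\,C_1,\qquad C\asymp\sigma^{-1}\min(L,\sigma^{-1}). \tag{2}$$

### 2.1. The Information in One Shuffled Sample

Let $W_0,\dots,W_{M-1}$ be independent standard normal and let $\mathbf z\in\mathbb R^{M-1}$. Let $\mathcal E(\mathbf z)\le1$ be the second moment of the conditional expectation of $W_0$ given the multiset $\{W_0,z_1+W_1,\dots,z_{M-1}+W_{M-1}\}$. Let $n$ be the number of $z_k$ in $[-1,1]$.

**Lemma 1.** *(a) $\mathcal E(\mathbf z)\le c/(1+n)$.*

*(b) If $\lambda\to\infty$ and $\lambda^{-1}\sum_k\delta_{z_k}\to e^{-vz}dz$ vaguely, then*
$$\limsup\lambda\,\mathcal E(\mathbf z)\le\Gamma(v):=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^2+v^2/4}{e^{\xi^2+v^2/4}-1}\,d\xi .$$

*Proof.* Let $f$ be the conditional expectation, scaled to have second moment one. It is a symmetric function on $\mathbb R^M$, so $\Phi(\mathbf y)=\mathbb Ef(\mathbf y+\mathbf W)$ is symmetric and entire. The numbers $c_\alpha=\partial^\alpha\Phi(0,\mathbf z)/\sqrt{\alpha!}$ are the Hermite coefficients of $f$, so $\sum c_\alpha^2=1$. With $g(y)=\Phi(y,\mathbf z)$ we have $\mathcal E=g'(0)^2$.

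At the point $(z_k,\mathbf z)$, arguments $0$ and $k$ coincide. Writing $1_k$ for a unit multi-index, symmetry gives, for $r\ge1$,
$$\frac{g^{(r)}(z_k)}{\sqrt{r!}}=\frac{\partial_k^r\Phi(z_k,\mathbf z)}{\sqrt{r!}}=\sum_{t\ge0}\frac{z_k^t}{\sqrt{t!}}\,c_{t1_0+r1_k}. \tag{3}$$
Let $Q$ be the sum of $c_\alpha^2$ over all $\alpha$ with at most two nonzero entries. Different $k$ use different coefficients in (3). If $n\geq1$, Cauchy–Schwarz therefore gives a $z_k\in[-1,1]$ with $\sum_{r\ge1}g^{(r)}(z_k)^2/r!\le eQ/n$. Expanding $g$ around this point yields
$$|g(y)-g(0)|^2\le c_R\,Q/n\qquad(y\in\mathbb C,\ |y|\le R). \tag{4}$$
Cauchy's estimate proves (a).

The derivation of (4) applies to any symmetric entire function. Apply it to $\partial_k^r\Phi/\sqrt{r!}$ with argument $k$ frozen at $z_k$. For $|z_k|\le R$ this gives
$$\big|g^{(r)}(z_k)/\sqrt{r!}-c_{r1_k}\big|^2\le c_R\,Q_{k,r}/(n-1),$$
where $Q_{k,r}$ sums $c_\alpha^2$ over $\alpha$ with $\alpha_k=r$ and at most three nonzero entries. Since $\sum_{k,r}Q_{k,r}\le3$ and $n\asymp\lambda$, the triangle inequality gives
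$$\sum_{|z_k|\le R}\ \sum_{r\ge1}g^{(r)}(z_k)^2/r!\le1+o(1).$$

By (4), the functions $\sqrt\lambda\,g'$ form a normal family. Let $G$ be a subsequential limit. Passing to the limit with $R$ and the number of derivatives fixed, and then letting both grow, we get
$$\sum_{r\ge0}\frac1{(r+1)!}\int G^{(r)}(z)^2e^{-vz}\,dz\le1.$$
Put $h=Ge^{-vz/2}$, so that $G^{(r)}e^{-vz/2}=(\partial+v/2)^rh$. With $\omega=\xi^2+v^2/4$, Plancherel's theorem turns the last bound into $\frac1{2\pi}\int|\hat h|^2\frac{e^\omega-1}{\omega}d\xi\le1$. Fourier inversion and Cauchy–Schwarz give $G(0)^2=h(0)^2\le\Gamma(v)$. ∎

Let $\mathbf X,\mathbf W\sim\gamma^{\otimes M}$ be independent, let $\mathcal Y=\{X_m+\sigma W_m\}_{m=1}^M$, and put $I_M(\sigma)=I(\mathbf X;\mathcal Y)$.

**Proposition 1.** *If $\sigma\to0$ and $M\sigma\to\infty$, then $I_M(\sigma)\le(1+o(1))C$. If $M\sigma\le1$, then $I_M(\sigma)\le M\log\frac1{M\sigma}+O(M)$.*

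*Proof.* Put $\rho=(1+\sigma^2)^{-1/2}$ and $F(\sigma)=\mathbb E\|\mathbb E[\mathbf W\mid\mathbf X,\mathcal Y]\|^2\le M$. The multiset $\rho\mathcal Y$ is a standard normal sample for every $\sigma$. Given it, the law of $\mathbf X$ is the Ornstein–Uhlenbeck evolution, at time $-\log\rho$, of the uniform law on its orderings. By Bayes' rule, the density of this law relative to $\gamma^{\otimes M}$ has logarithmic gradient $\mathbb E[\mathbf W\mid\mathbf X,\mathcal Y]/\sigma$. De Bruijn's identity [12] states that relative entropy is the integral of relative Fisher information over later times. Hence
$$I_M(\sigma)=\int_\sigma^\infty\frac{F(u)}{u(1+u^2)}\,du. \tag{5}$$

Condition on $X_M=x$, and put $z_k=(X_k-x)/u$ and $\lambda=Mu\phi(x)$. The $z_k$ have density $u\phi(x)e^{-uxz-u^2z^2/2}$, and
$$F(u)=u^{-1}\int\lambda\,\mathbb E[\mathcal E(\mathbf z)\mid x]\,dx.$$
For $u\le1$, the count $n$ is binomial with success probability $\pi_x\ge cu\phi(x)e^{u|x|/2}$. Since $\mathbb E(1+n)^{-2}\le2/(M\pi_x)^2$, Lemma 1(a) gives
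$$\mathbb E[(\lambda\mathcal E)^2\mid x]^{1/2}\le\min(\lambda,\,ce^{-u|x|/2}). \tag{6}$$
Therefore $F(u)\le cu^{-1}\min(u^{-1},\sqrt{\log Mu})$ for $3/M\le u\le1$. For $u\ge1$, the bound $\pi_x\ge c\phi(x)e^{|x|/2}$ gives $F(u)\le c$. Together with $F\le M$ and (5), this proves the second claim.

For the first claim, fix the ratio $u/\sigma\ge1$ and a constant $R$. If $|x|\le\min(L-1,R/\sigma)$ and $ux\to v$, then $\lambda\to\infty$ and the hypothesis of Lemma 1(b) holds in probability. With the uniform integrability from (6), we obtain $\lambda\,\mathbb E[\mathcal E\mid x]\le\Gamma(ux)+o(1)$ uniformly on this range. By (6) and (2), the range $|x|>L-1$ contributes $O(1/\sigma)=o(C)$ to $F(u)$, and the range $R/\sigma<|x|\le L$ contributes $O(e^{-R/2}C)$. Thus
$$F(u)\le u^{-1}\int_{-L}^L\Gamma(ux)\,dx+o(C).$$
For $\sigma\le u\le1$ we also have $F(u)/C\le c\,(\sigma/u)(1+\sqrt{\log(u/\sigma)})$, so dominated convergence applies to the error term in (5). Finally,
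$$\int_\sigma^\infty\frac{\Gamma(ux)}{u^2}\,du=-\frac1{4\pi}\int_{\mathbb R}\log\big(1-e^{-\sigma^2(\xi^2+x^2/4)}\big)\,d\xi,$$
and (1) completes the proof. ∎

### 2.2. A Joint Estimator

**Candidates.** Put $\ell=\log\min(1/\sigma,M\sigma)$, so that $\ell\to\infty$, $\ell\sigma\to0$ and $K\log\ell=o(H)$. Fix a maximal $\sigma/\ell$-separated subset of $\mathcal S$. A *word* is a vector with an admissible support and with coefficients in this net. A *candidate* is a set of $M$ words with disjoint supports. Rounding each $\boldsymbol\beta_m$ on its support gives a candidate $B^\star$. We use three counts.

- **(W1)** There are at most $Me^{(1+o(1))H}$ words.
- **(W2)** If $\sigma\le r=o(1)$, at most $(r/\sigma)^{K-1}e^{o(H)}$ words lie within $r$ of $\pm\boldsymbol\beta_m$.
- **(W3)** A set of at most $Me^h$ words has at most $e^{kh+M}$ subsets of size $k$.

A spherical cap of radius $r\le2$ has normalized measure $r^{K-1}e^{O(K)}$. This gives (W1), and (W2) for each fixed support. In the sparse model, a word counted in (W2) misses at most $r^2K/\tau^2=o(K)$ atoms of $\mathcal I_m$. This leaves $\exp(O(K)+o(K\log(p/K)))=e^{o(H)}$ supports, because $H\ge(K-1)\log(p/K)$. Lastly, (W3) follows from $M^k/k!\le e^M$.

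**Features.** Fix $a\in(0,\frac12)$. Take all cells $[x_0,x_0+\ell\sigma)$ with $x_0\in\ell\sigma\mathbb Z$ that lie in $|x|\le\min((1-a)L,\frac1{a\sigma})$, and all frequencies $\xi\in\frac\pi\ell\mathbb Z\cap[a,1/a]$. Index the pairs $(x_0,\xi)$ by $j=1,\dots,J$, and define
$$e_j(x)=\sqrt{\frac2{\ell\sigma\phi(x)}}\,\cos\frac{\xi(x-x_0)}\sigma\ \mathbb 1_{[x_0,x_0+\ell\sigma)}(x),\qquad \omega_j=\xi^2+\frac{\sigma^2x_0^2}4,\qquad s_j=e^{-\omega_j/2}.$$
The $e_j$ are orthonormal in $L^2(\gamma)$, and $a^2\le\omega_j\le2/a^2$. Let $\Pi$ project onto their span. Put $\mathbf S=\operatorname{diag}(s_j)$ and $\mathbf f=(f_j)$, where $f_j=M^{-1/2}(e_j-\int e_j\,d\gamma)$.

Let $\mathsf A$ and $P_q$ multiply the $r$th Hermite polynomial by $r$ and $q^r$, respectively. For jointly standard normal $X,X'$ with correlation $q$, we have $\mathbb E\,g(X)h(X')=\langle g,P_qh\rangle$. The isometry $g\mapsto g\sqrt\phi$ turns $\mathsf A+\frac12$ into $-\partial^2+x^2/4$.

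**Lemma 2.** *The following hold, with constants depending on $a$.*

*(a) $J\asymp C$. For any $\eta>0$, if $a$ is small enough, then eventually*
$$-\tfrac12\sum_j\log(1-s_j^2)\ge(1-\eta)C,\qquad \tfrac12\sum_js_j^2\ge(1-\eta)C_1.$$

*(b) $\|\Pi\,t(\mathsf A)\,\Pi\|\le(\sigma/a)^2\sup_{r\ge0}(r+\frac12)|t(r)|$ for every multiplier $t$.*

*(c) $\langle e_j,P_{\rho q}e_j\rangle=s_j\,q_+^{\omega_j/\sigma^2}+o(1)$, uniformly in $j$ and $q\in[-1,1]$.*

*(d) $\|\mathbf f\|_1\le\kappa:=c\sqrt\ell\,(M\sigma)^{-a/2}$ pointwise, and $M\int\|\mathbf f\|_1^2\,d\gamma=O(\ell J)$.*

*Proof.* (a) After rescaling $\xi$ by $\sigma$, the sums are Riemann sums for (1) and for its first term, over a truncated domain. Both integrands are at most $-e^{-\sigma^2x^2/4}\log(1-e^{-\xi^2})$. By (2), the omitted part is thus a fraction of $C$ that vanishes as $a\to0$.

(b) Integrate $\langle g,e_j\rangle$ by parts on the cell. The resulting sines vanish at the endpoints and are orthonormal, so Bessel's inequality gives
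$$\|\Pi g\|^2\le(\sigma/a)^2\int|(g\sqrt\phi)'|^2\le(\sigma/a)^2\langle g,(\mathsf A+\tfrac12)g\rangle.$$
Thus $\|\Pi(\mathsf A+\frac12)^{-1/2}\|\le\sigma/a$, which implies (b).

(c) Multiply $e_j$ by a smooth cutoff, supported in its cell, that rises to one over a length $\sigma\sqrt\ell$ at each end. The result $\tilde e_j$ satisfies $\|\tilde e_j-e_j\|=o(1)$. Direct differentiation gives $\|(\sigma^2\mathsf A-\omega_j)\tilde e_j\|=O(\ell^{-1/2}+\ell\sigma^2)$. So all but $o(1)$ of the Hermite mass of $e_j$ lies in degrees $(1+o(1))\omega_j/\sigma^2$. Since $|q^r-q^{r'}|\le|\log(r/r')|$, we get
$$\|P_qe_j-q^{\omega_j/\sigma^2}e_j\|=o(1)\quad\text{uniformly for }q\in[0,1].$$
Changing the sign of $q$ reflects $P_qe_j$, and $e_j$ is orthogonal to its reflection. Finally, $\rho^{\omega_j/\sigma^2}=s_j+o(1)$.

(d) Only $O(\ell)$ of the $e_j$ are nonzero at any point, and $M\sigma\phi\ge c(M\sigma)^a$ on the cells. The first bound follows, and the second follows by Cauchy–Schwarz. ∎

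We must approximate sums of features by Gaussians on exponentially rare events. The next lemma is a multiplicative form of Slepian–Stein interpolation under local dependence (compare [13]). In a *dependency graph*, disjoint subfamilies with no edge between them are independent.

**Lemma 3.** *Let $\mathbf Z_m\in\mathbb R^{2J}$ be centered random vectors with a dependency graph whose closed neighborhoods have size at most $\Delta$, and suppose $\|\mathbf Z_m\|_1\le1/\Delta$. Let $\mathbf Z=\sum_m\mathbf Z_m$ have covariance $\boldsymbol\Sigma$, and let $\mathbf G\sim\mathcal N(0,\boldsymbol\Sigma')$. Let $\Psi(\mathbf u,\mathbf v)=\sum_j\Psi_j(u_j,v_j)$ have all partial derivatives of orders one to three bounded by $c_0$. Then, with $c$ depending only on $c_0$,*
$$\big|\log\mathbb Ee^{\Psi(\mathbf Z)}-\log\mathbb Ee^{\Psi(\mathbf G)}\big|\le c\,\Delta^2\sum_m\mathbb E\|\mathbf Z_m\|_1^3+c\,J\,\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|.$$

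*Proof.* Put $\Theta=e^\Psi$. Its partial derivatives up to order three are $O(\Theta)$, and its Hessian has trace norm $O(J\Theta)$. A shift of bounded $\ell_1$-norm changes $\Theta$ by a bounded factor. Take $\mathbf G$ independent of the $\mathbf Z_m$, and put $\mathbf Z^t=\sqrt t\,\mathbf Z+\sqrt{1-t}\,\mathbf G$ and $g(t)=\mathbb E\Theta(\mathbf Z^t)$. Then
$$2g'(t)=t^{-1/2}\sum_m\mathbb E\langle\mathbf Z_m,\nabla\Theta(\mathbf Z^t)\rangle-\langle\boldsymbol\Sigma',\mathbb E\nabla^2\Theta(\mathbf Z^t)\rangle .$$
Deleting the closed neighborhood of $m$ from $\mathbf Z^t$ makes the $m$th expectation zero. By Taylor's formula, the $m$th term therefore equals $\sum_{n\sim m}\mathbb E\,\mathbf Z_m^\top\nabla^2\Theta(\mathbf Z^t)\mathbf Z_n$ plus a remainder. Next delete the neighborhoods of $m$ and $n$, factor the expectation, and restore them. The main terms sum to $\langle\boldsymbol\Sigma,\mathbb E\nabla^2\Theta(\mathbf Z^t)\rangle$.

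Write $z_m=\|\mathbf Z_m\|_1$. Up to a constant, the remainders are bounded by the sum, over connected triples $(m,n,k)$, of
$$\mathbb E[z_mz_nz_k\Theta(\mathbf Z^t)]+\mathbb E[z_mz_n]\,\mathbb E[z_k\Theta(\mathbf Z^t)].$$
Deleting all three neighborhoods is a shift of $\ell_1$-norm at most $3$, and it makes $\Theta$ independent of $(z_m,z_n,z_k)$. By Hölder's inequality, each summand is $O(g(t)\,\mathbb E[z_m^3+z_n^3+z_k^3])$. Every index lies in $O(\Delta^2)$ connected triples. Hence $|g'/g|$ obeys the stated bound, and we integrate over $t$. ∎

**The estimator.** Let $\psi(u)=\Lambda^2(\sqrt{1+u^2/\Lambda^2}-1)$ be the pseudo-Huber loss, which increases to $u^2/2$ as $\Lambda\to\infty$. Put $\psi_j(u)=\psi\big(u/\sqrt{1-s_j^2}\big)$ and
$$\mathsf R(B)=\sum_{i=1}^N\sum_{j=1}^J\psi_j\Big(\sum_{y\in\mathcal Y_i}f_j(\rho y)-s_j\sum_{\mathbf b\in B}f_j(\mathbf d_i^\top\mathbf b)\Big).$$
The estimator minimizes $\mathsf R$ over all candidates. It never assigns a measurement to a channel.

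Call a word *near* if it is within $\ell\sigma$ of some $\pm\boldsymbol\beta_m$, and *far* otherwise. Call it *accurate* if it is within $\varepsilon\sigma$ of some $\boldsymbol\beta_m$. For a candidate $B$, let $B_0$ be its set of near words. Write $|B_0|=\theta M$, and let $\nu M$ be the number of inaccurate words in $B_0$. At most one word of $B$ is near $\pm\boldsymbol\beta_m$ for each $m$. By (W2), there are only $e^{o(MH)}$ possible sets $B_0$.

**Proposition 2.** *There is $c_\varepsilon>0$ such that, for every $\eta>0$, one can choose $a$ and $\Lambda$ with the following property. Let $N\le2N^*$ and*
$$\mathcal L=\{B:\ \mathsf R(B)\le NJ/2+\eta MH\}.$$
*For each signal there is an event $\Omega$, of probability $1-o(1)$ uniformly in the signal, on which $B^\star\in\mathcal L$. Moreover, for large $M$, every candidate satisfies*
$$\mathbb P(B\in\mathcal L,\ \Omega)\le\exp\big(-(1-\theta+c_\varepsilon\nu)NC+3\eta MH\big). \tag{7}$$

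*Proof.* All estimates below are uniform in $\boldsymbol\beta$ and $B$. The residual vector of one time sample is $\mathbf U-\mathbf V$, where
$$\mathbf U=\sum_{y\in\mathcal Y}\mathbf f(\rho y)-\mathbf S\sum_{\mathbf b\in B_0}\mathbf f(\mathbf d^\top\mathbf b),\qquad\mathbf V=\mathbf S\sum_{\mathbf b\in B\setminus B_0}\mathbf f(\mathbf d^\top\mathbf b).$$

*Step 1: covariance.* The scaled measurements of the $M$ channels are independent standard normal, and so are the $\mathbf d^\top\mathbf b$. Their cross-correlations are $Q_{m\mathbf b}=\rho\,\boldsymbol\beta_m^\top\mathbf b$. Apart from the factor $\mathbf S$, a set of pairs $(m,\mathbf b)$ contributes the cross-covariance $\Pi\,t(\mathsf A)\Pi$, where $t(0)=0$ and $t(r)=M^{-1}\sum Q_{m\mathbf b}^r$.

Let $\mathbf b$ range over $B_0$ or over $B\setminus B_0$, and omit the at most $M$ pairs with $\mathbf b$ near $\pm\boldsymbol\beta_m$. Orthonormality gives $|t(1)|\le2$ and $\sum Q_{m\mathbf b}^2\le M$. Hence $|t(r)|\le(1-\ell^2\sigma^2/2)^{r-2}$ for $r\ge2$. By Lemma 2(b), these pairs contribute $O(\ell^{-2})$ in operator norm. The same lemma gives $\|\Pi P_0\Pi\|=o(1)$, so centering is negligible.

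The covariance of $(\mathbf U,\mathbf V)$ is therefore within $o(1)$, in operator norm, of
$$\boldsymbol\Sigma'=\operatorname{diag}\big(\operatorname{Cov}\mathbf U,\ (1-\theta)\mathbf S^2\big),$$
and $\|\operatorname{Cov}\mathbf U\|\le4$. For $\mathbf b$ near $\pm\boldsymbol\beta_m$, put $q_{\mathbf b}=\boldsymbol\beta_m^\top\mathbf b$. Lemma 2(c) gives
$$v_j:=\operatorname{Var}U_j=1-\theta s_j^2+\frac{2s_j^2}M\sum_{\mathbf b\in B_0}\big(1-(q_{\mathbf b})_+^{\omega_j/\sigma^2}\big)+o(1). \tag{8}$$

*Step 2: exponential moments.* With $G\sim\gamma$, define
$$\psi_{j,\theta}(u)=-\log\mathbb E\,e^{-\psi_j(u-s_j\sqrt{1-\theta}\,G)},\qquad\mathsf R_0=\sum_{i,j}\psi_{j,\theta}(U_{ij}),\qquad\mu=\sum_j\mathbb E\,\psi_{j,\theta}(\sqrt{v_j}\,G).$$
The first three derivatives of $\psi_j$ and $\psi_{j,\theta}$ are bounded in terms of $a$ and $\Lambda$. Both $\mathsf R_0$ and $\mu$ depend on $B$ only through $B_0$.

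The vector $(\mathbf U,\mathbf V)$ has $2M$ summands. Joining those whose supports meet gives a dependency graph, with $\Delta=2$ in the subspace model and $\Delta=K+1$ in the sparse model. Our hypotheses give $\Delta^2\kappa\ell\to0$. By Lemma 2(d) and Step 1, the error in Lemma 3 is $o(J)$. Note that $NJ=O(MH)$.

For $\Psi_j=\psi_{j,\theta}(u_j)-\psi_j(u_j-v_j)$, the Gaussian expectation of $e^\Psi$ under $\boldsymbol\Sigma'$ is exactly one. The time samples are independent, so
$$\mathbb E\,e^{\mathsf R_0-\mathsf R(B)}\le e^{o(MH)}. \tag{9}$$
Now take $\Psi_j=\lambda\psi_{j,\theta}(u_j)$ with $|\lambda|\le1$. Gaussian concentration for an $O(\sqrt J)$-Lipschitz function gives
$$\mathbb E\,e^{\lambda(\mathsf R_0-N\mu)}\le e^{c\lambda^2MH+o(MH)}.$$
Hence $|\mathsf R_0-N\mu|\le\eta MH/2$ except with probability $e^{-cMH}$. Let $\Omega$ be the event that this holds for all $e^{o(MH)}$ sets $B_0$.

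*Step 3: the mean.* As $\Lambda\to\infty$, the $j$th term of $\mu$ increases to
$$\frac{v_j}{2(1-\theta s_j^2)}+\frac12\log\frac{1-\theta s_j^2}{1-s_j^2}. \tag{10}$$
The parameters $(s_j,\theta,v_j)$ range over a compact set, so the convergence is uniform by Dini's theorem.

By concavity, the second term of (10) is at least $-\frac12(1-\theta)\log(1-s_j^2)$. By (8), the first is at least $\frac12+\nu s_j^2(1-e^{-\varepsilon^2\omega_j/2})-o(1)$. At least $cC$ features have $1\le\omega_j\le5$, with $c$ independent of $a$. Choosing $a$ small and then $\Lambda$ large, Lemma 2(a) yields
$$\mu\ge J/2+(1-\theta+c_\varepsilon\nu)C-\eta C/4 .$$
On $\Omega$, the relation $B\in\mathcal L$ thus forces $\mathsf R_0-\mathsf R(B)\ge(1-\theta+c_\varepsilon\nu)NC-2\eta MH$. Markov's inequality and (9) give (7).

For $B^\star$ we have $\theta=1$, $\mathsf R=\mathsf R_0$ and $v_j=1-s_j^2+o(1)$. Then (10) gives $\mu\le J/2+o(J)$, so $B^\star\in\mathcal L$ on $\Omega$. ∎

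### 2.3. Proof of Theorem 1

*Part (i).* Use only $\lceil(1+\varepsilon)N^*\rceil$ samples. By (W1) and (W3), at most $e^{(1-\theta+o(1))MH}$ candidates have given values of $\theta$ and $\nu$. By (7), the probability that $\Omega$ holds and one of them lies in $\mathcal L$ is at most
$$\exp\big(-[\varepsilon(1-\theta)+c_\varepsilon\nu-3\eta-o(1)]MH\big).$$
Take $4\eta=\varepsilon\min(\varepsilon,c_\varepsilon)$, and sum over the at most $(M+1)^2$ pairs with $1-\theta+\nu\ge\varepsilon$. With probability $1-o(1)$, the list $\mathcal L$ is nonempty and each member has at least $(1-\varepsilon)M$ accurate words. These words recover distinct channels.

*Parts (ii) and (iii).* The set $\mathcal S$ has spherical measure $e^{-O(K)}$, since it contains the direction of any Gaussian vector whose entries all have modulus in $[\tau,1]$. In the sparse model, there are at least $(T/M)^Me^{-MK}$ unordered families of disjoint supports. Hence $\mathrm{Ent}(B^\star)\ge(1-o(1))MH$. The noiseless samples $\mathbf d_i^\top\boldsymbol\beta_m$ are independent standard normal, so data processing gives
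$$\mathrm{Ent}(B^\star\mid\text{data})\ge MH-NI_M(\sigma)-o(MH). \tag{11}$$
Put $h=1-N/N^*\ge\varepsilon$. By Proposition 1, the right side is at least $(h-o(1))MH$.

Draw $\boldsymbol\beta'$ from the posterior, independently of $\boldsymbol\beta$ given the data, and let $B'$ be its rounding.

*Claim.* Fix $\delta\in(0,\varepsilon]$. If $\mathcal W$ is a set of at most $Me^{(1-\delta)H}$ words determined by $\boldsymbol\beta$, then $\mathbb E|B'\cap\mathcal W|=o(M)$.

Fix $\alpha,\eta>0$ and let $\mathcal L'=\{B\in\mathcal L:|B\cap\mathcal W|\ge\alpha M\}$. At most $e^{kH-\delta k'H+o(MH)}$ candidates have $k$ far words of which $k'$ lie in $\mathcal W$. By (7), the expected number of them in $\mathcal L$, on $\Omega$, has logarithm at most
$$khH-\delta k'H+(3\eta+o(1))MH\le hMH-\delta(M-k+k')H+(3\eta+o(1))MH .$$
Members of $\mathcal L'$ have $M-k+k'\ge\alpha M$. So, with probability $1-o(1)$,
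$$|\mathcal L|\le e^{(h+4\eta)MH},\qquad|\mathcal L'|\le e^{(h+4\eta-\delta\alpha)MH}.$$
Also $B'\in\mathcal L$ with probability $1-o(1)$, because $\mathcal L$ depends only on the data. Given the data and $\boldsymbol\beta$, describe $B'$ by its position in $\mathcal L'$ or in $\mathcal L\setminus\mathcal L'$. On the exceptional event, use its position among all $e^{O(MH)}$ candidates. This shows that
$$\mathrm{Ent}(B'\mid\text{data},\boldsymbol\beta)\le\big(h+4\eta-\delta\alpha\,\mathbb P(|B'\cap\mathcal W|\ge\alpha M)+o(1)\big)MH .$$
The left side equals $\mathrm{Ent}(B^\star\mid\text{data})$. By (11), the probability on the right has upper limit at most $4\eta/(\delta\alpha)$. Since $\eta$ and $\alpha$ are arbitrary, the claim follows.

For (ii), let $\mathcal W$ consist of the words within $3\sigma^\varepsilon$ of some $\boldsymbol\beta_m$. By (W2), the claim applies with $\delta=\varepsilon/2$. Let $A_k(\boldsymbol\beta)$ indicate that, for some $m$, the $k$th output vector is the first one within $\sigma^\varepsilon$ of $\boldsymbol\beta_m$. The number of recovered channels is $\sum_kA_k(\boldsymbol\beta)$. Conditional independence and Cauchy–Schwarz give
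$$\frac1M\Big(\mathbb E\sum_kA_k(\boldsymbol\beta)\Big)^2\le\mathbb E\sum_kA_k(\boldsymbol\beta)A_k(\boldsymbol\beta')\le\mathbb E|B'\cap\mathcal W|=o(M).$$

For (iii), fix $\alpha>0$ and let $\mathcal W$ consist of the words with at least $\alpha K$ atoms in $\mathcal I$. They form a fraction at most $2^K(MK/p)^{\alpha K}\le e^{-cH}$ of all words, because $H\le2K\log p$. The claim applies for every $\alpha$, so the support $\mathcal I'$ of $\boldsymbol\beta'$ satisfies $\mathbb E|\mathcal I\cap\mathcal I'|=o(MK)$. For the selected set $\widehat{\mathcal I}$, the same Cauchy–Schwarz argument gives $(\mathbb E|\mathcal I\cap\widehat{\mathcal I}|)^2\le MK\,\mathbb E|\mathcal I\cap\mathcal I'|$. ∎

### 2.4. Recovery in Polynomial Time

The estimator above searches over all candidates. Testing one word at a time loses only a constant factor in samples.

**Theorem 2.** *Fix $K$ and $\varepsilon>0$, and let $\sigma\to0$. In either model, an estimator running in time polynomial in $N$, $p$ and $1/\sigma$ recovers $M-o(M)$ channels to accuracy $\sigma^{1-o(1)}$, with probability tending to one for every signal, in both of the following cases:*

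*(i) $M\sigma\to\infty$ and $N\ge(1+\varepsilon)MH/C_1$, where $MH/C_1\le\zeta(3/2)N^*<2.62\,N^*$;*

*(ii) $M\sigma\to0$ and $N\ge(1+\varepsilon)H/\log\frac1{M\sigma}$.*

*If $M\sigma\to0$ and $N\le(1-\varepsilon)H/\log\frac1{M\sigma}$, no estimator achieves this for a random signal.*

*Proof.* We give a test that accepts each word of $B^\star$ with probability $1-o(1)$, and that accepts, in expectation, $o(M)$ words outside the stated accuracy. The estimator greedily builds a maximal family of accepted words with disjoint supports, and keeps at most $M$ of them. A word within the stated accuracy has the support of its channel, and any other word blocks at most $K$ channels. So such a test suffices.

(i) Put $v=M^{-1}\sum_js_j^2$. Accept $\mathbf b$ if $\sum_it_i\ge(1-2\eta)Nv$, where
$$t_i=\sum_js_j\,f_j(\mathbf d_i^\top\mathbf b)\ \psi'\Big(\sum_{y\in\mathcal Y_i}f_j(\rho y)\Big).$$
The $t_i$ are independent and $|t_i|\le\Lambda\kappa=o(1)$. Split $\sum_y\mathbf f(\rho y)=\mathbf Z'+\mathbf Z''$, where $\mathbf Z'$ collects the at most $K$ channels whose supports meet that of $\mathbf b$. Then $\mathbf Z''$ is independent of $(\mathbf d_i^\top\mathbf b,\mathbf Z')$, and its coordinates have variance at most one. Expand $\psi'$ around $\mathbf Z''$, and use Lemma 2(d), orthonormality and $|\psi'(u)|\le|u|$. This gives
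$$\mathbb Et_i^2\le(1+o(1))v,\qquad\mathbb Et_i=\sum_js_j\,\mathbb E[f_j(\mathbf d_i^\top\mathbf b)Z'_j]\ \mathbb E\psi''(Z''_j)+o(v).$$
Here $1-\frac3{2\Lambda^2}\le\mathbb E\psi''(Z_j'')\le1$.

For $\mathbf b\in B^\star$ and large $\Lambda$, Lemma 2(c) gives $\mathbb Et_i\ge(1-\eta)v$. Since $Nv\to\infty$, Chebyshev's inequality shows that $\mathbf b$ is accepted with probability $1-o(1)$. If $\mathbf b$ is farther than $\ell\sigma$ from every $\boldsymbol\beta_m$, then $\mathbb Et_i=o(v)$. Bernstein's inequality bounds its acceptance probability by
$$\exp\big(-((1-2\eta)^2-o(1))Nv/2\big).$$
For small $\eta$ and $a$, Lemma 2(a) makes this at most $e^{-(1+\varepsilon/2)H}$. Now apply (W1).

(ii) Use a net of spacing $\sigma$ and put $A=\log\frac1{M\sigma}$. Accept $\mathbf b$ if $\sum_i\operatorname{dist}(\mathbf d_i^\top\mathbf b,\mathcal Y_i)^2\le NA^2\sigma^2$. By Markov's inequality, a word of $B^\star$ fails with probability at most $2/A^2$. If $\mathbf b$ has distance $r$ from the nearest $\boldsymbol\beta_m$, then
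$$\mathbb E\,e^{-\operatorname{dist}(\mathbf d_i^\top\mathbf b,\mathcal Y_i)^2/(A\sigma)^2}\le\sum_m\frac{A\sigma}{\|\mathbf b-\boldsymbol\beta_m\|}\le3A\sigma\max(M,1/r).$$
So $\mathbf b$ is accepted with probability at most $(3eA\sigma\max(M,1/r))^N$.

Words with $r\ge1/M$ contribute at most $Me^{H-(1-o(1))NA}=o(M)$ acceptances. Words with $r<1/M$ have a true support, and $O(M2^{k(K-1)})$ of them satisfy $2^k<r/\sigma\le2^{k+1}$. Since $N>H/A\ge K-1$, we have $N\ge K$. The ranges with $2^k\ge A^{K+1}$ therefore contribute $O(MA^K\sum_k2^{-k})=O(M/A)$ acceptances. The accuracy is $2A^{K+1}\sigma=\sigma^{1-o(1)}$.

For the converse, a successful estimate confines $B^\star$ to $e^{o(MH)}$ possibilities, by (W1)–(W3). Fano's inequality and (11) give $NI_M(\sigma)\ge(1-o(1))MH$. Proposition 1 gives $I_M(\sigma)\le(1+o(1))MA$. ∎

### 2.5. Joint Recovery versus Summation

The method of [3] first estimates $\mathcal I$ from the sum of the channels. That step alone needs far more samples than joint recovery, whichever solver is used.

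**Corollary 1.** *Assume the sparse model of Theorem 1, with a random signal and $p\ge(MK)^{1+\varepsilon}$. Suppose a procedure sees only $\mathbf D$ and the channel sum, and selects $MK$ atoms of which all but $o(MK)$ lie in $\mathcal I$, with probability tending to one. Then*
$$N\ge(1-o(1))\frac{MK\log(p/MK)}{\log(1/\sigma)}\ge c\,\frac{C}{\log(1/\sigma)}\,N^*\ge c\,\frac{\sqrt{\mathrm{SNR}}}{\log\mathrm{SNR}}\,N^*,$$
*with constants depending only on $\varepsilon$.*

*Proof.* Each entry of the sum has signal variance $M$ and noise variance $M\sigma^2$, so it carries at most $\frac12\log(1+\sigma^{-2})$ nats. We have $\mathrm{Ent}(\mathcal I)\ge MK\log(p/MK)$, while a successful selection leaves $\exp(o(MK\log(p/MK)))$ possibilities. Fano's inequality gives the first bound. The others follow from $H\le2K\log p$ and (2). ∎

## 3. Numerical Evaluation

We evaluate the thresholds from their formulas and report no simulations. Letting $\sigma L\to\infty$ or $\sigma L\to0$ in the series for $C$ gives the first two rows below. The third row is Theorem 2, for fixed $K$.

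| Regime | Nats per time sample | Threshold in the subspace model |
|---|---|---|
| $1\ll\mathrm{SNR}\ll\log M$ | $\dfrac{\pi^2}{12\sigma^2}$ | $\dfrac{12}{\pi^2}(K-1)M\sigma^2\log\dfrac1\sigma$ |
| $\log M\ll\mathrm{SNR}\ll M^2$ | $\dfrac{\zeta(3/2)}{\sigma}\sqrt{\dfrac{\log M\sigma}{2\pi}}$ | $\dfrac{\sqrt{2\pi}}{\zeta(3/2)}\,\dfrac{(K-1)M\sigma\log(1/\sigma)}{\sqrt{\log M\sigma}}$ |
| $\mathrm{SNR}\gg M^2$ | $M\log\dfrac1{M\sigma}$ | $\dfrac{(K-1)\log(1/\sigma)}{\log(1/(M\sigma))}$ |

For example, let $\sigma=M^{-\alpha}$. For $0<\alpha<1$, the threshold is approximately $0.96\,\frac{\alpha}{\sqrt{1-\alpha}}(K-1)M^{1-\alpha}\sqrt{\log M}$. For $\alpha>1$ it is $\frac{\alpha}{\alpha-1}(K-1)$, which does not grow with the number of channels.

## 4. Conclusion

We found the first-order sample complexity of noisy cross-channel unlabeled sensing for Gaussian unions of subspaces and for sparse channels with disjoint supports. Joint recovery improves on summation by a power of the SNR. For fixed sparsity, this gain is available in polynomial time.

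The analysis does not cover overlapping supports, unequal channel powers, structured dictionaries, or the boundary regimes $\sigma\asymp1$ and $\sigma\asymp1/M$. It also remains open whether a method polynomial in both $M$ and $K$ can approach the threshold.
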